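# The Price of an Unknown Noise Distribution in FIR Identification from Binary Output Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, for each noise distribution and up to powers of $\log N$, how accurately the direction of an impulse response with $d$ coefficients can be identified from $N$ binary outputs. The input is a mixing Gaussian sequence with a known spectrum, bounded above and below. The noise is i.i.d. and independent of the input, and the record is long enough for plain correlation to give a rough estimate. The noise distribution may be smooth, discrete or singular. One explicit formula gives the optimal error when this distribution is known, and a thresholded version gives the locally minimax error when it is not. A polynomial-time algorithm based on windowed correlations attains both. In the worst case, not knowing the distribution multiplies the error by $\max\{1,(N/d^3)^{1/6}\}$, again up to logarithms.

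**Index Terms**—System identification, binary measurements, FIR system, unknown noise distribution, minimax rate.

## I. INTRODUCTION

A binary sensor reports only whether a noisy output exceeds a threshold. What it reveals about the system depends on the whole distribution of the noise, which the user rarely knows. This paper asks how much accuracy is lost for that reason.

Identification of Finite Impulse Response (FIR) systems from such sensors was developed in [2]. The recursive methods of [3] and [4] use a given noise distribution, while unknown and time-varying distributions are considered in [5]. Mestrah, Oualla, Pouliquen and Pigeon [1] avoid the distribution altogether by correlating a Gaussian input with the output, in the line of [6] and [7]. They obtain an error of order $N^{-1/2}$.

For independent regressors, the model is known in statistics as the binary choice model. Under smoothness conditions, the efficiency bound of [8] is attained in [9], and an unknown distribution costs at most a constant factor. The case of infinite Fisher information is explicitly left aside in [10, Remark 2.1]. Arbitrary monotone links are allowed in [11], but the rates proved there are no faster than $N^{-1/2}$. Sharp rates are known for particular distributions, such as no noise [12] or logistic noise of any level [13]. For unquantized location estimation, [14] studies when the rate of a known distribution can be reached adaptively. We know of no sharp rate for an arbitrary unknown noise distribution in the binary model, even with independent regressors.

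We make three contributions, under Assumptions A.1–A.3 below and up to logarithmic factors.

- We give an algorithm that uses no information on the noise and reaches an explicit rate $r_1$ from one trajectory. It also returns a valid bound on its own error. When the distribution is supplied, it reaches a rate $r_0\le r_1$.
- We prove that both rates are optimal at every noise distribution, the first in a local minimax sense.
- We find the largest gap between them. For $N\le d^3$ there is none. For $N>d^3$ the gap is at most $(N/d^3)^{1/6}$, and no estimator avoids this loss.

Several tools have earlier sources. Weighted correlation identities appear in [15] and [16], and iterative localization around a current direction in [17] and [18]. The rate $r_0$ is a form of the Hellinger modulus of [19]. The main lower bound combines the van Trees argument [20] with the second-moment method for mixtures [21].

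Section II states the problem and defines the two rates. Section III presents and analyzes the algorithm. Section IV proves optimality and compares the rates. Section V gives examples and Section VI concludes.

## II. PROBLEM STATEMENT

Let $\theta=(h_0,\dots,h_n)^T\neq0$, $d=n+1$ and $\mathbf u_t=(u_t,\dots,u_{t-n})^T$. For $t=1,\dots,N$ we observe $\mathbf u_t$ and

$$s_t=\mathbf 1\{\theta^T\mathbf u_t+v_t\ge C\}. \tag{1}$$

The order is known, with $2\le d\le N$. Put $\Sigma=\mathbb E[\mathbf u_t\mathbf u_t^T]$ and

$$x_t=\Sigma^{-1/2}\mathbf u_t,\qquad \vartheta=\frac{\Sigma^{1/2}\theta}{\|\Sigma^{1/2}\theta\|},\qquad y_t=\vartheta^Tx_t .$$

The *link* $m$ is the distribution function of $(C-v_t)/\|\Sigma^{1/2}\theta\|$. Knowing the noise will mean knowing $m$. Let $\varphi$ and $\gamma$ be the standard normal density and measure, and let $L=\log N$.

The **objective** is to estimate the unit vector $\vartheta$. We use the following assumptions.

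- **A.1** The input is stationary, zero mean and Gaussian. Its spectral density is known, and the ratio of its maximum to its minimum is at most $\kappa$. Its $\beta$-mixing coefficients satisfy $\beta(k)\le\kappa/k$.
- **A.2** The noise is i.i.d. and independent of the input.
- **A.3** The correlation gain $\alpha(m)=\int\varphi\,dm$ satisfies $N\alpha(m)^2\ge dL^{16}$.

Given the input, the $s_t$ are then independent Bernoulli variables with means $m(y_t)$. Assumption A.1 covers stable and invertible Gaussian ARMA inputs. Since $\alpha(m)>0$, every fixed link satisfies A.3 on a long enough record.

*Remark 1:* The errors on $\vartheta$ and on $\theta/\|\theta\|$ agree within a factor $2\sqrt\kappa$. If $\|\theta\|$ is known, as in [1], the results therefore apply to $\theta$.

Throughout, $N$ exceeds a constant that depends only on $\kappa$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\kappa$. In particular, $d$ and $m$ may vary with $N$.

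Let $Z=\lceil3\sqrt L\rceil$. A *cell* is an interval $(j\ell,(j+1)\ell]\subset(-Z,Z]$, where $j$ is an integer and $\ell\le1/L$ is a power of two. A *scale* is a power of two in $[1/N,1/L]$, and $\ell_{\max}$ is the largest scale. There are at most $2L$ scales and at most $L^2$ cells of length $\ell_{\max}$.

Let $g(p)=\arcsin\sqrt p$. For a cell $I=(A,B]$ define

$$D(I)=g(m(B))-g(m(A)),\qquad Q(I)=N\gamma(I)D(I)^2 .$$

The *contrast* $Q(I)$ measures the evidence that the link rises across $I$. The cell is *resolved* if $Q(I)\ge1$. For $T\ge0$ set

$$S_T(\ell)=\sum_{|I|=\ell,\;Q(I)\ge T}Q(I),\qquad r_T(m)=\min\Big\{\ell\sqrt{d/S_T(\ell)}\ :\ \ell\text{ a scale},\ S_T(\ell)\ge d\Big\}, \tag{2}$$

with $r_T=1$ if no scale qualifies. Thus $r_0$ counts all cells, while $r_1$ counts only the resolved ones.

Three elementary facts will be needed. First, $g(p)\asymp\sqrt p$ and $g(1-p)=\pi/2-g(p)$. For $p\le q$, the identity $q-p=\sin(g(q)-g(p))\sin(g(q)+g(p))$ gives

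$$q-p\asymp(g(q)-g(p))\sqrt{\nu(p,q)},\qquad \nu(p,q)=\min(q,1-p). \tag{3}$$

Second, $\varphi$ varies by at most a factor 2 over a cell and its two neighbours, and $D$ is additive. Hence, if $I$ has length $\ell$ and $I'$ runs over its subcells of length $\ell'$,

$$\sum Q(I')\le Q(I),\qquad \frac{\ell}{\ell'}\sum Q(I')\lesssim Q(I)\lesssim\Big(\frac{\ell}{\ell'}\Big)^2\sum Q(I'). \tag{4}$$

Third, $\sum D(I)\le\pi/2$ over disjoint cells, so $S_0(\ell)\le N\ell$ and $d/N\le r_0\le r_1$. Comparing $\ell$ with the scale that attains $r_0$ by means of (4) also gives

$$S_0(\ell)\gtrsim d\ell/r_0\qquad\text{for every scale }\ell\ge r_0. \tag{5}$$

## III. IDENTIFICATION ALGORITHM

### A. Principle

The method of [1] rests on the identity $\mathbb E[s_tx_t]=\alpha(m)\vartheta$. This identity has a local form. Let $a$ be a unit vector, $z_t=a^Tx_t$, $c$ a constant and $\psi$ a bounded Lipschitz function. Then

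$$\mathbb E\big[(s_t-c)\big(\psi(z_t)x_t-\psi'(z_t)a\big)\big]=\vartheta\int\mathbb E[\psi(z_t)\mid y_t=y]\,\varphi(y)\,dm(y). \tag{6}$$

Indeed, if $\varphi_d$ is the density of $x_t$, then $(\psi x-\psi'a)\varphi_d=-\nabla(\psi(a^Tx)\varphi_d)$. Integration by parts against $m(\vartheta^Tx)-c$ gives (6).

Every window $\psi$ therefore gives an unbiased estimate of a multiple of $\vartheta$, even when $a\ne\vartheta$. The algorithm places windows where the link is seen to rise, and narrows them as $a$ improves.

### B. Geometric interpretation and formulation

A window selects a slab of regressors orthogonal to $a$. If the link rises inside the slab and $a$ is tilted, the ones accumulate towards one end of the slab. The correlation (6) measures this tilt.

Let $K$ be the power of two in $[L^2,2L^2)$, and let $M=\lfloor N/(4\lceil2L\rceil+2)\rfloor\asymp N/L$. Extract $2\lceil2L\rceil+1$ blocks of $M$ consecutive samples, separated by gaps of length $M$.

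Initialize $a$ as the direction of $\sum s_tx_t$ over the first block, and set $\delta=L^{-5}$. Then run $\lceil2L\rceil$ rounds, each on two new blocks. A scale $\ell$ is *admissible* if $b=\ell/K$ satisfies $b\ge L\delta$. Steps 1–3 use the first of the two blocks and are done for every admissible scale.

1. **Bands.** Suppose the slab $ib<z_t\le(i+1)b$ contains $n_i$ samples with mean output $\hat p_i$. Set
$$[p_i^-,p_i^+]=\{p\in[0,1]:|g(p)-g(\hat p_i)|\le L/\sqrt{n_i}\},$$
and use $[0,1]$ if $n_i=0$.

2. **Windows.** For each cell $I$ of length $\ell$, consider the pairs $(i,k)$ such that $((i-7)b,(i+2)b]$ lies in the left neighbour of $I$ and $((k-1)b,(k+8)b]$ lies in its right neighbour. Put
$$\Delta_I=(p_k^--p_i^+)_+,\qquad \nu_I=\min(p_{k+6}^+,\,1-p_{i-6}^-),$$
and keep a pair that maximizes $\Delta_I^2/\nu_I$, with $0/0=0$. Let $w_I=\Delta_I/\nu_I$. Let $c_I=0$ if $\nu_I=p^+_{k+6}$, and $c_I=1$ otherwise. Let $\psi_I$ be the trapezoid equal to 1 on $[(i-2)b,(k+3)b]$ and to 0 outside $[(i-3)b,(k+4)b]$.

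3. **Predicted error.** Compute
$$\hat S(\ell)=N\sum_I\gamma(I)\Delta_I^2/\nu_I,\qquad \varepsilon(\ell)=L^4\ell\sqrt{d/\hat S(\ell)} .$$

4. **Update.** Choose the admissible scale with the smallest $\varepsilon(\ell)$. If $\varepsilon(\ell)<\delta$, compute on the second block
$$V=\sum_t\sum_Iw_I(s_t-c_I)\big(\psi_I(z_t)x_t-\psi_I'(z_t)a\big),$$
and replace $(a,\delta)$ by $(V/\|V\|,\varepsilon(\ell))$.

The output is the final pair $(a,\delta)$, and the running time is polynomial in $N$. When $m$ is known, the *informed algorithm* replaces Step 1 by $p_i^-=p_i^+=m(ib)$.

### C. Analysis

Consecutive regressors overlap. The following lemma shows that the total variance of a correlation vector is nevertheless linear in $d$.

*Lemma 1:* Assume A.1 and A.2. Let $\Pi$ be an orthogonal projection of rank at most 2, and let $A_t=A(\Pi x_t,v_t)$ with $|A|\le3$. For sums over a block,

$$\operatorname{Var}\sum_tA_t\lesssim dM\,\mathbb EA_t^2,\qquad \mathbb E\Big\|\sum_t(A_tx_t-\mathbb EA_tx_t)\Big\|^2\lesssim dM\big(L\,\mathbb EA_t^2+N^{-10}\big). \tag{7}$$

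*Proof:* By A.1, the spectral density matrix of $x_t$ has trace at most $\kappa d$. Let $P_t$ be the projection onto the span of the coordinates of $x_t$ in the Gaussian Hilbert space of the input. For deterministic scalars $c_t$, it follows that

$$\sum_tP_t\preceq\kappa d\,\mathrm{Id},\qquad \mathbb E\Big\|\sum_tc_tx_t\Big\|^2\le\kappa d\sum_tc_t^2 . \tag{8}$$

For $q\ge1$ we get $\sum_tP_t^{\otimes q}\preceq(\sum_tP_t)\otimes\mathrm{Id}\preceq\kappa d\,\mathrm{Id}$. The $q$th Wiener chaos kernel of any $f(x_t)\in L^2$ lies in the range of $P_t^{\otimes q}$. Summing over $q$ gives

$$\operatorname{Var}\sum_tf(x_t)\le\kappa dM\,\mathbb Ef(x_t)^2. \tag{9}$$

Let $G_t=\mathbb E[A_t\mid x_t]$. Given the input, the variables $A_t-G_t$ are independent and centred. With (9), this proves the first bound.

For the second bound, these variables contribute at most $M\,\mathbb E[A_t^2\|x_t\|^2]$. By (9), the term $\sum G_t\Pi x_t$ contributes at most $\kappa dM\,\mathbb E[G_t^2\|\Pi x_t\|^2]$. Both are of the required order, since $\|x_t\|^2\lesssim dL$ and $\|\Pi x_t\|^2\lesssim L$ outside an event of probability $N^{-20}$.

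It remains to treat $\sum G_tx_t^\perp$, where $x_t^\perp=x_t-\Pi x_t$. Fix $t,t'$. Let $\mu,\mu'$ be the conditional means of $x_t^\perp,x_{t'}^\perp$ given $(\Pi x_t,\Pi x_{t'})$. The conditional mean of their scalar product is $\Gamma_{tt'}+W$, where

$$\Gamma_{tt'}=\mathbb E[(x_t^\perp)^Tx_{t'}^\perp],\qquad W=\mu^T\mu'-\mathbb E[\mu^T\mu'] .$$

By (8), $\sum_{t,t'}G_tG_{t'}\Gamma_{tt'}\le\kappa d\sum_tG_t^2$ pointwise.

Let $R=\mathbb E[x_tx_{t'}^T]$ and $\rho_{tt'}=\|R\Pi\|_F^2+\|\Pi R\|_F^2$. We condition on at most four Gaussian variables, so $\mathbb E\|\mu\|^2\le4$. If $\rho_{tt'}\le1/4$, their covariance matrix is at least $\mathrm{Id}/2$, so $\mathbb E\|\mu\|^2\le2\rho_{tt'}$. Thus $\mathbb E\|\mu\|^2\le16\rho_{tt'}$ in all cases, and likewise for $\mu'$. Gaussian tail bounds give

$$\mathbb E|G_tG_{t'}W|\lesssim\rho_{tt'}(L\,\mathbb EG_t^2+N^{-10}).$$

Finally, $\sum_{t,t'}\rho_{tt'}\le4\kappa dM$ by the first inequality in (8). ∎

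**Theorem 1:** Assume A.1–A.3. With probability at least $1-1/L$, the output satisfies

$$\|a-\vartheta\|\le\delta\le L^{23}\,r_1(m).$$

The informed algorithm satisfies the same bound with $r_0(m)$.

*Proof 1:* By A.1 and the blocking lemma of [22], the joint law of the blocks is within $O(L^2/N)$ of the product law in total variation. We therefore treat the blocks as independent.

• *Initialization.* By (7) and Chebyshev's inequality, $\|\sum s_tx_t-M\alpha(m)\vartheta\|\le L^2\sqrt{dM}$ with probability $1-O(L^{-3})$. Then A.3 gives $\|a-\vartheta\|\le L^{-5}$.

We now consider one round, conditionally on the past, and assume $\|a-\vartheta\|\le\delta$.

• *Validity of the bands.* At an admissible scale, $\mathbb P(|y_t-z_t|>b)\le2e^{-L^2/2}$. Let $p_i$ be the average of $m(y_t)$ over slab $i$. For an empty slab, and in the informed algorithm, let $p_i=m(ib)$.

The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\ge-2\log\cos(g(p)-g(q))\ge(g(p)-g(q))^2$. By Hoeffding's bound [23, Theorem 1], applied given the input, a band misses $p_i$ with probability at most $2e^{-L^2}$. So, with probability $1-O(1/N)$, all bands in use satisfy

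$$p_i\in[p_i^-,p_i^+]\cap[m((i-1)b),\,m((i+2)b)]. \tag{10}$$

For each window, (10) implies

$$\Delta_I\le m((k+2)b)-m((i-1)b),\qquad p_{i-6}^-\le m\le p_{k+6}^+\ \text{ on }[(i-4)b,(k+5)b]. \tag{11}$$

In particular $w_I\le1$.

• *Validity of the update.* Fix the first block, with (10) true, and suppose an update occurs. Then $\hat S=\hat S(\ell)\ge1$. By (6), $\mathbb EV=\lambda\vartheta$ for some $\lambda\ge0$.

Given $y_t\in((i-1)b,(k+2)b]$, the variable $z_t-y_t$ is Gaussian, with mean and standard deviation at most $\delta$ in absolute value. Hence $\psi_I(z_t)=1$ with conditional probability at least $1/2$. By (11),

$$\lambda\gtrsim M\sum_Iw_I\Delta_I\,\gamma(I)/\ell\gtrsim\hat S/(L\ell).$$

Write $V=\sum_t(A_tx_t-B_ta/b)$, where $A_t=\sum_Iw_I(s_t-c_I)\psi_I(z_t)$ and $B_t$ is the same sum with $b\psi_I'$ in place of $\psi_I$. At most three windows overlap, so $|A_t|,|B_t|\le3$.

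If $z_t$ is in the support of $\psi_I$ and $|y_t-z_t|\le b$, then (11) gives $\mathbb E[(s_t-c_I)^2\mid x_t]\le\nu_I$. Therefore $\mathbb EA_t^2+\mathbb EB_t^2\lesssim\hat S/N$. Apply Lemma 1 with the projection onto the span of $a$ and $\vartheta$. With probability $1-O(L^{-4})$, both $\sum A_tx_t$ and $\sum B_t$ are within $L^2(d\hat S)^{1/2}$ of their means. On this event,

$$V/\lambda=\vartheta+e+\zeta a=(1+\zeta)\vartheta+e+\zeta(a-\vartheta),\qquad \|e\|+b|\zeta|\lesssim\varepsilon(\ell)/L .$$

Since $\varepsilon(\ell)<\delta\le b$, we have $|\zeta|\le1/2$ and $\|e+\zeta(a-\vartheta)\|\lesssim\varepsilon(\ell)/L$. Hence $\|V/\|V\|-\vartheta\|\le\varepsilon(\ell)$, and the inequality $\|a-\vartheta\|\le\delta$ is preserved.

• *Quality of the windows.* Fix a cell $I$ with $D(I)\ge1/N$. The function $m+N^{-2}$ can double only $O(L)$ times, and $1-m+N^{-2}$ can halve only $O(L)$ times. Since $K\ge L^2$, Step 2 allows a pair $(i,k)$, depending only on $m$ and $I$, for which

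$$m((k+8)b)\le2q+N^{-2},\qquad 1-m((i-7)b)\le2(1-p)+N^{-2},$$

where $q=m((k-1)b)$ and $p=m((i+2)b)$. Put $D'=g(q)-g(p)\ge D(I)$.

Suppose that the bands $i-6,i,k,k+6$ have width at most $D'/4$ after transformation by $g$. By (10), $g(p_k^-)-g(p_i^+)\ge D'/2$. Since $1/N\le D'\le\min(g(q),g(1-p))$, we also have

$$p_k^-\gtrsim q\gtrsim p_{k+6}^+,\qquad 1-p_i^+\gtrsim1-p\gtrsim1-p_{i-6}^- .$$

By (3), this pair gives $\Delta_I^2/\nu_I\gtrsim D(I)^2$, and so does the selected pair.

In the informed algorithm the bands have zero width. Cells with $D(I)<1/N$ have total contrast at most 1, so $\hat S(\ell)\gtrsim S_0(\ell)-1$.

In the uninformed algorithm, each of the four slabs has expected count $\gtrsim N\gamma(I)/L^3$. If $Q(I)\ge L^6$, the width condition holds when all four counts reach half of their means. By (7), this fails with probability $\lesssim dL^3/(N\gamma(I))$. The expected total contrast of the failing cells is therefore $\lesssim dL^3\sum D(I)^2\lesssim dL^3$. By Markov's inequality, with probability $1-O(L^{-4})$,

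$$\hat S(\ell)\gtrsim S_{L^6}(\ell)-dL^7. \tag{12}$$

Over all scales and rounds, the total failure probability is $O(L^{-2})$.

• *Convergence.* If $r_1>L^{-28}$, the initial $\delta$ already satisfies the claim. Otherwise let $\ell_*$ attain $r_1$, and let $H$ be the power of two in $[L^{17},2L^{17})$. Put $\ell_1=\min(H\ell_*,\ell_{\max})$. We claim that

$$S_{L^6}(\ell)\ge\max\{dL^{16},\,S_1(\ell_*)/2\}\qquad\text{for all scales }\ell\ge\ell_1. \tag{13}$$

If $\ell_1=H\ell_*$, then by (4) every cell of length $\ell$ that contains a resolved cell of length $\ell_*$ has contrast $\gtrsim H$. Thus $S_{L^6}(\ell)\gtrsim HS_1(\ell_*)\ge Hd$. Otherwise $\ell=\ell_{\max}<H\ell_*$. In that case $S_1(\ell_*)=d\ell_*^2/r_1^2\gtrsim dL^{20}$ and $S_{L^6}(\ell_{\max})\ge S_1(\ell_*)-L^8$. This proves (13).

While $KL\delta>\ell_1$, the scale $\ell\in[KL\delta,2KL\delta)$ is admissible. By (12) and (13), $\varepsilon(\ell)\lesssim\ell/L^4\lesssim\delta/L$, so the round at least halves $\delta$. After at most $\log_2N+1$ rounds, $\ell_1$ is admissible. The next round gives

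$$\delta\le\varepsilon(\ell_1)\lesssim L^4H\ell_*\sqrt{d/S_1(\ell_*)}\lesssim L^{21}r_1 .$$

For the informed algorithm, repeat this part with $r_0$ in place of $r_1$, and $S_0$ in place of $S_1$ and $S_{L^6}$. ∎

## IV. OPTIMALITY

In the proofs of Theorems 2 and 3, we clip $y_t$ to $[-Z,Z]$ before applying the link, and flip each output independently with probability $N^{-2}$. This changes the law of the data by at most $2/N$ in total variation.

### A. Known link

**Theorem 2:** Assume A.1 and A.2. Fix a link $m$ and a unit vector $\vartheta_0$. For every estimator $\hat\vartheta$, which may use $m$, there is a unit vector $\vartheta$ within $r_0(m)$ of $\vartheta_0$ such that

$$\mathbb P_{\vartheta,m}\big(\|\hat\vartheta-\vartheta\|\ge L^{-5}r_0(m)\big)\ge1/2 .$$

*Proof 2:* Let $\ell$ be the largest scale strictly below $r_0$. Then $\ell\ge r_0/(2L)$ and $S_0(\ell)<d$. With $\ell'=\ell/K$, (4) gives $S_0(\ell')\lesssim d/L^2$.

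Suppose $\|\vartheta-\vartheta_0\|\le\ell'/L$. Outside an event of probability $O(N^{-4})$, the values $\vartheta^Tx_t$ and $\vartheta_0^Tx_t$ lie in equal or adjacent cells of length $\ell'$. Hence

$$N\,\mathbb E\big(g(m(\vartheta^Tx_t))-g(m(\vartheta_0^Tx_t))\big)^2\lesssim d/L^2 .$$

The Hellinger distance between Bernoulli laws is at most the difference of their $g$-values, and flipping does not increase it. When likelihood ratios are at most $N^2$, the Kullback–Leibler divergence is $O(L)$ times the squared Hellinger distance [24]. The outputs are independent given the input, so the divergence between the two records is $O(d/L)$.

The cap $\|\vartheta-\vartheta_0\|\le\ell'/L$ contains $16^{d-1}$ points with mutual distances $\gtrsim\ell'/L\gtrsim r_0/L^4$. By Fano's inequality, any test among them errs with average probability at least $3/4-O(1/L)$. ∎

### B. Unknown link

An estimator designed for one link can reach $r_0$ at that link. A lower bound of order $r_1$ must therefore involve a family of links, and it is informative only if they are no harder than $m$.

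Call $m'$ a *twin* of $m$ if it agrees with $m$ at both ends of every resolved cell of length at least $r_1(m)$, and

$$r_1(m')=r_1(m),\qquad r_0(m')\le L^6r_0(m),\qquad \alpha(m')\ge\alpha(m)/2 .$$

**Theorem 3:** Assume A.1 and A.2. Fix a link $m$ and a unit vector $\vartheta_0$. For every estimator $\hat\vartheta$, which may use $m$, there are a twin $m'$ and a unit vector $\vartheta$ within $r_1(m)$ of $\vartheta_0$ such that

$$\mathbb P_{\vartheta,m'}\big(\|\hat\vartheta-\vartheta\|\ge L^{-5}r_1(m)\big)\ge1/2 .$$

*Proof 3:* We move the noise distribution at random inside unresolved cells. This keeps its fine structure but hides where that structure lies.

• *A partition.* From now on, $\delta$ denotes the largest scale strictly below $r_1=r_1(m)$. By (2),

$$\delta\ge r_1/(2L),\qquad S_1(\delta)<d,\qquad S_1(\ell)\le d\ell^2/\delta^2\ \text{ for all scales }\ell\ge\delta. \tag{14}$$

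Start from the cells of length $\ell_{\max}$, and repeatedly halve every resolved cell longer than $\delta$. Call the final cells *leaves*. Resolved leaves have length $\delta$, so their total contrast is less than $d$.

A resolved cell of length $\ell$ has $D\ge(N\ell)^{-1/2}$. There are thus at most $\min\{S_1(\ell),2\sqrt{N\ell},2Z/\ell\}$ such cells. Every leaf shorter than $\ell_{\max}$ has a resolved parent. Hence the number $k(\ell)$ of leaves of length $\ell$ satisfies

$$k(\ell)\lesssim L^2\min\{d\ell^2/\delta^2,\ \sqrt{N\ell},\ 1/\ell\}. \tag{15}$$

In particular, summing over the leaves $J$,

$$\sum_JQ(J)/|J|^2\lesssim L^3d/\delta^2. \tag{16}$$

• *A random link.* Let $p\le q$ be the values of $m$ at the ends of a leaf $J$. Call $J$ *balanced* if $q\le2p$ and $1-p\le2(1-q)$. Call it *free* if it is balanced, $Q(J)<1$ and $N\gamma(J)\ge dL^2$.

Construct $dm'$ from $dm$ independently on each leaf:

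- On a leaf that is not free, spread the mass uniformly.
- On a free leaf, toss a fair coin. On heads, spread the mass uniformly. On tails, regard $J$ as a circle and rotate $dm|_J$ by a uniform random angle.

Outside $(-Z,Z]$, leave $dm$ unchanged. On every leaf, the mean of the random measure $dm'$ is uniform.

• *The link $m'$ is a twin with probability at least $1/2$.* The values at the ends of the leaves are unchanged. This gives the required agreement and $\alpha(m')\ge\alpha(m)/2$.

A cell of length at least $\delta$ is either a union of leaves or lies inside an unresolved leaf. So $S_1(\ell)$ is unchanged for $\ell\ge\delta$. For $\ell<\delta$, (4) gives $S_1(\ell)\le S_1(\delta)<d$ for both links. Thus $r_1(m')=r_1$.

Let $\ell$ be the power of two in $[L^4r_0,2L^4r_0)$, where $r_0=r_0(m)$. If $\ell>\delta$, then $r_0(m')\le r_1\le2L\delta\le L^6r_0$.

Suppose $\ell\le\delta$. By (5), $S_0(\ell)\gtrsim dL^4$ for the link $m$. By (4), each leaf contributes at most $Q(J)$ to this sum. Leaves that are not free contribute $O(dL^2)$ in total:

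- Resolved leaves contribute less than $d$.
- Leaves with $N\gamma(J)<dL^2$ contribute at most $dL^2\sum D(J)^2$.
- Leaves with $\nu(p,q)\le N^{-2}$ contribute $O(1/N)$.
- The remaining unbalanced leaves have $Q<1$, and there are $O(L)$ of them, since each doubles $m$ or halves $1-m$.

By symmetry of the coins, with probability at least $1/2$ the rotated leaves carry $\gtrsim dL^4$ of the sum.

Within a balanced leaf, (3) shows that the contrast of a subcell of length $\ell$ is proportional to its squared mass, up to constants. A rotated subcell meets at most two subcells, so rotation divides the sum of squared masses by at most 4. Hence $S_0(\ell)\ge d$ for $m'$, and $r_0(m')\le\ell\le L^6r_0$.

• *Information in the mixture.* Parametrize $\vartheta=(\vartheta_0+\tau)/\|\vartheta_0+\tau\|$ with $\tau\perp\vartheta_0$. Put $\dot y_t=\nabla_\tau y_t$. Then $\|\dot y_t\|\le\|x_t-y_t\vartheta\|$, so $\mathbb E[\|\dot y_t\|^2\mid y_t]\le d$. Let $P(s)$ be the probability of the output sequence given the input, averaged over $m'$.

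We may assume that the rotated measures have smooth densities. Indeed, one can convolve them around their circles with a kernel whose width tends to zero. The bounds below do not depend on this width, and $P(s)$ converges pointwise, so the final probability bound passes to the limit.

Fix $\tau$. Almost surely no $y_t$ is an end of a leaf. Then $P$ factorizes locally into laws $P_J$ for the outputs with $y_t\in J$, and a factor independent of $\tau$ for the clipped samples. The Fisher traces $F_J=\sum_s\|\nabla P_J\|^2/P_J$ therefore add.

On a leaf that is not free, $m'$ is linear. Write $w^\flat=N^{-2}+(1-2N^{-2})w$. Then

$$\mathbb EF_J\lesssim dN\gamma(J)\frac{q-p}{|J|^2}\int_p^q\frac{dw}{w^\flat(1-w^\flat)}\lesssim Ld\,\frac{Q(J)}{|J|^2}. \tag{17}$$

For the last step, the integral is $\lesssim(q-p)/\nu(p,q)$ on a balanced leaf. On an unbalanced leaf it is $O(L)$, and $q-p\ge\nu(p,q)/2$. In both cases (3) applies.

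Now let $J$ be free, and let $n_J$ be its number of samples. By (8), the covariance of $(y_t)$ is at most $\kappa d\,\mathrm{Id}$. Under this condition, [25, Theorem 1] states that $\mathbb E\prod_tf(y_t)\le\|f\|_{L^{\kappa d}(\gamma)}^N$ for $f\ge0$. Taking $f=\exp(\mathbf 1_J/(\kappa d))$ gives

$$\mathbb P(n_J>2N\gamma(J))\le\exp(-N\gamma(J)/(4\kappa d))\le e^{-L^2/(4\kappa)} .$$

Let $\mathcal E$ be the event that $n_J\le2N\gamma(J)$ for all free leaves.

Let $P_J^0$ be the product law under heads, with means $\bar m_t$ and variances $\sigma_t^2\gtrsim\nu(p,q)$. Note that $P_J\ge P_J^0/2$. Put $\xi_t=(s_t-\bar m_t)/\sigma_t$. Writing $\mathbb E'$ for the average over $m'$, we have

$$\frac{\nabla P_J}{P_J^0}=\mathbb E'\sum_tf_t\,\xi_t\,\dot y_t\prod_{j\ne t}(1+\eta_j\xi_j).$$

Here the indices run over the samples in $J$. The number $\sigma_t\eta_t$ is the deviation of the flipped random link from $\bar m_t$ at $y_t$, and $\sigma_tf_t\ge0$ is its slope there. By (3), $|\eta_t|\le\eta$ for some $\eta\asymp D(J)$. Because the mean measure is uniform, $\mathbb E'f_t\lesssim D(J)/|J|$.

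Square the sum using an independent copy $(\tilde f,\tilde\eta)$, and integrate under $P_J^0$. The $\xi_t$ are then independent, centred and of unit variance. The diagonal and off-diagonal terms are, respectively,

$$f_t\tilde f_t\|\dot y_t\|^2\prod_{j\ne t}(1+\eta_j\tilde\eta_j)\qquad\text{and}\qquad f_t\tilde f_{t'}\,\tilde\eta_t\eta_{t'}\,\dot y_t^T\dot y_{t'}\prod_{j\ne t,t'}(1+\eta_j\tilde\eta_j).$$

Each term contains only one slope from each copy. Averaging over the copies and using Cauchy–Schwarz gives

$$F_J\lesssim e^{n_J\eta^2}(1+n_J\eta^2)\frac{D(J)^2}{|J|^2}\sum_{y_t\in J}\|\dot y_t\|^2 .$$

On $\mathcal E$ we have $n_J\eta^2\lesssim Q(J)<1$. Hence $\mathbb E[F_J\mathbf 1_{\mathcal E}]\lesssim dQ(J)/|J|^2$.

Outside $\mathcal E$ we use $\sum_s\|\nabla P\|\le2N\sum_t\|x_t\|$, which holds because the mean slope is at most $1/\delta\le N$. This contributes $o(1)$ in expectation. With (16), (17) and Cauchy–Schwarz, we obtain for every $\tau$

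$$\mathbb E\sum_s\|\nabla P(s)\|\lesssim L^2d/\delta. \tag{18}$$

• *From information to error.* Draw the $d-1$ coordinates of $\tau$ independently, with density $R^{-1}\cos^2(\pi w/(2R))$ on $|w|\le R=\delta/\sqrt{d-1}$. Then $\|\tau\|\le\delta$, and the prior has Fisher trace $\pi^2(d-1)^2/\delta^2$.

For an estimator $\hat\tau$ and $\rho>0$, consider the vector field $(\tau-\hat\tau)/\max(\rho,\|\tau-\hat\tau\|)$. Its norm is at most 1. Its divergence is nonnegative, and equals $(d-1)/\rho$ where $\|\tau-\hat\tau\|<\rho$. Integration by parts against the joint density of $\tau$ and the data, followed by (18), gives

$$\frac{d-1}{\rho}\,\mathbb P(\|\hat\tau-\tau\|\le\rho)\lesssim\frac{L^2d}{\delta}.$$

For $\rho=\delta/L^3$ this probability is $O(1/L)$.

Let $\hat\tau$ be the parameter of the direction nearest to $\hat\vartheta$ among those with $\|\tau\|\le\delta$. Then $\|\hat\tau-\tau\|\le4\|\hat\vartheta-\vartheta\|$. Moreover $\rho/4\ge L^{-5}r_1$ by (14). Since twins have prior probability at least $1/2$, some twin and some $\tau$ satisfy the claim. ∎

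### C. The price of not knowing the noise

**Theorem 4:** Assume A.1 and A.2.

(a) For every link,
$$r_1\le L^6\,r_0\,\max\Big\{1,\ \min\Big(\frac{\sqrt{Nr_0}}{d},\ \Big(\frac N{d^3}\Big)^{1/6}\Big)\Big\}.$$

(b) Let $k$ be an integer with $d\le k\le N^{1/3}$. For every estimator that is not given the link, there are a direction and a link satisfying A.3 for which:

- the estimator has error at least $L^{-6}\sqrt d\,k^{3/2}/N$ with probability at least $1/2$;
- the informed algorithm has error at most $L^{30}dk/N$ with probability at least $1-1/L$.

*Proof 4:* • *Part (a).* We use the partition of Proof 3. If $r_0>\delta$, then $r_1\le2Lr_0$. Otherwise (5) at the scale $\delta$, together with (4), gives

$$\frac d{r_0}\lesssim\frac{S_0(\delta)}{\delta}\lesssim\sum_J\frac{Q(J)}{|J|}\le\frac d\delta+\sum_\ell\frac{k(\ell)}{\ell}.$$

Bound the minimum in (15) by its geometric means with weights $(1/3,2/3,0)$ and $(1/2,1/3,1/6)$. In both cases $\ell$ cancels from $k(\ell)/\ell$, and

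$$\frac d{r_0}\lesssim\frac d\delta+L^3\min\Big\{\Big(\frac{Nd}{\delta^2}\Big)^{1/3},\ \frac{N^{1/6}\sqrt d}{\delta}\Big\}.$$

So either $\delta\lesssim r_0$, or both $\delta\lesssim L^{9/2}r_0^{3/2}\sqrt N/d$ and $\delta\lesssim L^3r_0N^{1/6}/\sqrt d$. The claim follows from $r_1\le2L\delta$.

• *Part (b).* Let $dm$ be $\gamma/2$ plus atoms of mass $1/(2k)$ at $1/k,2/k,\dots,1$. Then $\alpha(m)\asymp1$.

On $[0,1]$ the link is bounded away from 0 and 1, and elsewhere $g\circ m$ is Lipschitz. Hence $D(I)\lesssim\ell+1/k$ for every cell of length $\ell$, and

$$N\ell/k\lesssim S_0(\ell)\lesssim N\ell(\ell+1/k).$$

The left inequality gives $r_0\lesssim dk/N$.

A resolved cell of length $\ell$ requires $\ell\ge1/k$ or $\ell\gtrsim k^2/N$. At such scales, $\ell^2/S_0(\ell)\gtrsim\min(1,k\ell)/N\gtrsim k^3/N^2$. Thus $r_1\gtrsim\sqrt d\,k^{3/2}/N$.

Apply Theorem 3 to $m$. The resulting twin satisfies A.3 because $d\le N^{1/3}$. Theorem 1 applied to this twin completes the proof. ∎

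Up to logarithms, the ratio of the two errors in (b) is $\sqrt{k/d}$. It equals $\sqrt{Nr_0}/d$ when $r_0=dk/N$, and reaches $(N/d^3)^{1/6}$ when $k\asymp N^{1/3}$. Both terms in (a) are therefore sharp.

## V. EXAMPLES

We evaluate (2) for four kinds of link. The symbol $\approx$ hides powers of $L$ and constants that depend on the shape of the link. The record is assumed long enough for A.3.

### A. Smooth noise of any level

Let $m(y)=m_0((y-y_0)/\sigma)$, with $y_0$ fixed, $0<\sigma\le1$ and $g\circ m_0$ Lipschitz. Gaussian and logistic noise are of this form. Then $S_0(\ell)\approx N\ell\min(1,\ell/\sigma)$, and one cell carries this contrast when $\ell\approx\max(\sigma,d/N)$. Hence

$$r_0\approx r_1\approx\sqrt{\sigma d/N}+d/N .$$

The algorithm reaches this rate without knowing the level or the shape of the noise.

### B. Noise with an atom

An atom of fixed mass and position, as in the noise-free case, gives one cell with $Q\approx N\ell$. Thus $r_0\approx r_1\approx d/N$, whatever the rest of the distribution.

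### C. Arcsine noise

This is the distribution of a sinusoid sampled at independent uniform phases. The $j$th cell from an end of the support has $D\approx\ell^{1/4}j^{-3/4}$. The end cells dominate, so $S_0(\ell)\approx N\ell^{3/2}$ and $r_0\approx r_1\approx(d/N)^{2/3}$.

### D. Noise with a fractal component

Let $dm$ be the average of $\gamma$ and a uniform Cantor measure of dimension $\chi\in(0,1)$. About $\ell^{-\chi}$ cells have $Q\approx N\ell^{1+2\chi}$, and they dominate $S_0(\ell)$. They are resolved only when $\ell$ is at least of order $N^{-1/(1+2\chi)}$. Therefore

$$r_0\approx(d/N)^{1/(1+\chi)},\qquad r_1\approx\max\big\{r_0,\ \sqrt d\,N^{-(2+\chi)/(2+4\chi)}\big\}.$$

For fixed $d$ and $\chi=1/2$, the two rates are $N^{-2/3}$ and $N^{-5/8}$. They can thus have different exponents at a single fixed distribution.

## VI. CONCLUSION

Under A.1–A.3, formula (2) gives the accuracy of FIR identification from a binary sensor for each noise distribution, up to logarithms. A user who knows the distribution can pool the evidence of all cells. A user who does not know it can pool only the cells that are individually detectable, and windowed correlations do this optimally. The worst-case loss is $\max\{1,(N/d^3)^{1/6}\}$.

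The powers of $\log N$ are large and have not been optimized, so the theorems settle exponents rather than practical constants. Coloured noise and an unknown input spectrum, both admitted in the setting of [1], are not covered here.

## REFERENCES

[1] A. Mestrah, H. Oualla, M. Pouliquen, and E. Pigeon. An identification algorithm for FIR systems from binary output measurements. *International Conference on Control, Decision and Information Technologies, Rome*, 2023.

[2] L.Y. Wang, J.F. Zhang, and G. Yin. System identification using binary sensors. *IEEE Transactions on Automatic Control*, 48(11), 2003.

[3] J. Guo and Y. Zhao. Recursive projection algorithm on FIR system identification with binary-valued observations. *Automatica*, 49(11), 2013.

[4] Asymptotically efficient projection-free recursive identification with binary-valued observations. arXiv:2612.22214, 2026.

[5] Binary identification of FIR systems under nonstationary noise with unknown distributions. arXiv:2612.39257, 2026.

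[6] J.J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT Research Laboratory of Electronics, Report 216, 1952.

[7] D.R. Brillinger. A generalized linear model with "Gaussian" regressor variables. *A Festschrift for Erich L. Lehmann*, 1983.

[8] S.R. Cosslett. Efficiency bounds for distribution-free estimators of the binary choice and the censored regression models. *Econometrica*, 55, 1987.

[9] R.W. Klein and R.H. Spady. An efficient semiparametric estimator for binary response models. *Econometrica*, 61, 1993.

[10] P. Groeneboom and K. Hendrickx. Current status linear regression. *Annals of Statistics*, 46, 2018. arXiv:1601.00202.

[11] F. Balabdaoui, C. Durot, and H. Jankowski. Least squares estimation in the monotone single index model. *Bernoulli*, 25, 2019.

[12] P.M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6, 1995.

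[13] D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. *Conference on Learning Theory*, 2024.

[14] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.

[15] T.M. Stoker. Consistent estimation of scaled coefficients. *Econometrica*, 54, 1986.

[16] P.A. Ruud. Consistent estimation of limited dependent variable models despite misspecification of distribution. *Journal of Econometrics*, 32, 1986.

[17] M. Hristache, A. Juditsky, and V. Spokoiny. Direct estimation of the index coefficient in a single-index model. *Annals of Statistics*, 29, 2001.

[18] P. Awasthi, M.F. Balcan, and P.M. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63, 2017.

[19] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.

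[20] R.D. Gill and B.Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[21] Y.I. Ingster and I.A. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

[22] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22, 1994.

[23] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[24] L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4, 1998.

[25] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 2015.
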